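\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\df{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\wh#1{\widehat{#1}}
\def\wt#1{\widetilde{#1}}
\def\ol#1{\overline{#1}}
\def\TV{\mathrm{TV}}
\def\cK{\mathcal{K}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\re{\operatorname{Re}}

\title{Singularities of the delay measure and the memory horizon of discretely sampled stochastic functional differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Recovery of the unobserved past of a multidimensional stochastic delay equation is studied. The noise level is $\eps$, and the path is sampled with step $1/n\le\eps^2$ during one delay period that begins at time $T$. The coefficients are Lipschitz, and the diffusion matrix is uniformly elliptic and determines the delay term smoothly. The delay measure has finitely many singularities, of finite orders $\kappa_i$ at lags $\tau_i$, and the maximal delay is one of these lags. We show that the early path can be estimated more accurately than by the noiseless equation up to
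\[
T=\frac1\rho\log\frac{\log n}{\log(e/\eps)}+O(1),\qquad \rho=\min_{\tau_i>0}\frac{\log(2+2\kappa_i)}{\tau_i},
\]
and no later. Before this horizon the optimal error is a negative power of $n$ whose exponent has order $e^{-\rho T}$. If $\eps$ is fixed and an invariant probability measure exists, the sample forgets the initial segment in total variation, with a cutoff at the same time. The singularity that decides the horizon need be neither the sharpest nor the most distant one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $W$ be an $r$-dimensional Wiener process on a filtered probability space $(\Omega,\cF,\{\cF_t\},P)$. For $\eps\in(0,1]$, consider the $d$-dimensional stochastic functional differential equation (SFDE)
\begin{equation}\label{sfde}
\left\{
\begin{array}{ll}
\df X_t=b(X_t,H_t)\,\df t+\eps\sigma(X_t,H_t)\,\df W_t,& t\ge0;\\
X_t=\phi(t),& t\in[-1,0],
\end{array}\right.
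\qquad H_t=\int_{[0,1]}X_{t-u}\,\mu(\df u).
\end{equation}
Here $\phi$ is a deterministic continuous function and the delay measure $\mu$ is finite, possibly signed. This is the model of Nemoto and Shimizu \cite{NS}, with the parameter fixed and the maximal delay taken as the unit of time.

In \cite{NS} the process is on record from the very beginning, initial segment included. We suppose instead that the record starts late, so that the data are
\[
\mathbf X_{n,T}=\{X_{T+i/n}\mid i=0,\dots,n\}.
\]
Our aim is to determine how much they say about the early history of the process, and how the answer depends on $\mu$.

Delay equations describe blood cell populations \cite{MG} and asset prices \cite{AHMP}, and such systems have usually been running for some time when measurement begins. The question has a particular interest when, as in \eqref{sfde}, the delay enters the diffusion coefficient. Scheutzow \cite{Sch} observed that a continuous record may then lose nothing: the quadratic variation over one delay period reveals the path over the preceding period, and so on back to $\phi$. Transition laws from different initial segments are then mutually singular at all times. This is why the ergodic theory of Hairer, Mattingly and Scheutzow \cite{HMS} and of Kulik and Scheutzow \cite{KS} is formulated in weak metrics.

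Statistical work on delay equations has concentrated on the coefficients and the delay structure. See K\"uchler and Kutoyants \cite{KK}, Rei\ss\ \cite{Re} and K\"uchler and S\o rensen \cite{KSo} for stationary equations, and \cite{NS} for small noise. The closest quantitative results we know concern a single hidden layer of volatility. Hoffmann \cite{Ho} and Vetter \cite{Ve} obtain the rate $n^{-1/4}$ for the volatility of volatility. Gloter and Hoffmann \cite{GH} and Chong et al.\ \cite{CHLRS} obtain $n^{-1/(4\mathsf H+2)}$ when the hidden process has Hurst index $\mathsf H$.

These rates suggest the following picture. Say that $\mu$ has a singularity of order $\kappa=0$ at an atom, of order $1$ at a jump of its density, of order $2$ at a kink, and so on. A singularity of order $\kappa$ at lag $\tau$ should turn $N$ observations into about $N^{1/(2+2\kappa)}$ effective observations of the path $\tau$ time units earlier. However, all singularities act on the same function $H$, and a sharp one masks a weak one. Removing the mask costs a number of derivatives that grows with the time span. Moreover, the step must be repeated an unbounded number of times, on the output of earlier nonlinear steps.

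We prove that the best single singularity nevertheless gives the right answer. The assumptions are Lipschitz coefficients, a uniformly elliptic diffusion matrix from which $H_t$ can be read off smoothly, the balance condition $n\eps^2\ge1$, and finitely many singularities $(\tau_i,\kappa_i)$ of finite order, one of them at lag $1$. The exponent of the optimal rate then has order $e^{-\rho T}$, where
\begin{equation}\label{rho}
\rho=\min_{i:\,\tau_i>0}\frac{\log(2+2\kappa_i)}{\tau_i}.
\end{equation}
This locates, within a bounded number of delay periods, the time at which the early history is lost. The matching of the two bounds comes from the convexity of $u\mapsto e^{\rho u}$. Its chords control the cost of hiding a perturbation of the past, and its tangent at the optimal lag controls the cost of undoing the convolution with $\mu$.

The lower bound uses the generalized couplings of \cite{HMS,KS}; a feedback gain that is large when the two solutions are close appears in \cite{KS}. We adapt the feedback to $\mu$ and then make the two samples agree exactly. The upper bound uses a recursive estimator. Its errors are not local in time, and we control them as martingales in the scale variable.

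Section \ref{sec:notation} fixes the notation and the assumptions. The theorems are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}. Section \ref{sec:proofs} contains the proofs.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Notation}
\begin{enumerate}
\item[(N1)] Throughout, $T\ge6$ and $n\ge3$ are integers and $n\eps^2\ge1$.
\item[(N2)] $a=\sigma\sigma^\top$, $\sigma_t=\sigma(X_t,H_t)$ and $a_t=a(X_t,H_t)$. The solution of \eqref{sfde} with $\eps=0$ is $X^0$. Convolution is denoted by $*$, so that $H=\mu*X$.
\item[(N3)] $|\cdot|$ is the Euclidean or Hilbert norm, and $|\cdot|_{\rm op}$ is the operator norm. For functions of time, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, and $\|\cdot\|_\infty$ is the supremum norm. For random variables, $\|\cdot\|_p$ is the norm of $L^p(P)$.
\item[(N4)] $\TV\in[0,1]$ is the total variation distance, and $\cN$ denotes a Gaussian law. The law of $\mathbf X_{n,T}$ is $P^{\phi}_{n,T}$.
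\item[(N5)] $M(z)=\int e^{zu}\mu(\df u)$ for $z\in\mathbb C$. Given $0\le\tau_1<\dots<\tau_m=1$ and real numbers $\kappa_i\ge0$, we define $\rho$ by \eqref{rho} and set
\[
\ol M(z)=\sum_{i=1}^m(1+|z|)^{-\kappa_i}e^{\tau_i\re z}.
\]
\item[(N6)] The positive constants $c,C$ may change from line to line. They never depend on $n$, $\eps$ or $T$. They may depend on $\|\phi\|_\infty$ in the theorems, but not in the lemmas.
\end{enumerate}

\subsection{Assumptions}
Let $K\ge1$ be a constant.
\begin{enumerate}
\item[(A1)] $b$ and $\sigma$ are Lipschitz with constant $K$, and $|b(0,0)|+|\sigma(0,0)|\le K$.
\item[(A2)] $a(x,y)\ge K^{-1}I$ for all $x,y\in\mathbb R^d$.
\item[(A3)] $|M(z)|\le K\ol M(z)$ for $\re z\ge0$.
\item[(A4)] There are constants $c_i\ne0$ such that
\[
M(z)=\sum_{i=1}^mc_iz^{-\kappa_i}e^{\tau_iz}+o\big(\ol M(z)\big)\qquad\text{as }|z|\to\infty,\ \re z\ge0.
\]
\item[(A5)] For each $R\ge1$ there is $\Psi_R\in C^3(\mathbb R^d\times\mathbb R^{d\times d};\mathbb R^d)$, with derivatives of orders one to three bounded by $KR^K$, such that
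\[
\Psi_R\big(x,a(x,y)\big)=y\qquad\text{for }|x|,|y|\le R.
\]
\end{enumerate}

\begin{remark}
Condition (A4) is the precise meaning of ``singularities of orders $\kappa_i$ at lags $\tau_i$''. It implies (A3) for some $K$, and it is verified for the usual delay measures in Section \ref{sec:examples}. Condition (A5) is a quantitative form of the injectivity behind Scheutzow's observation. It holds, for instance, for $d=r=1$ and $\sigma(x,y)=2+\arctan y$. The lower bounds need neither (A4) nor (A5).
\end{remark}

\section{Main theorems}\label{sec:main}

We take as target the path on the fixed early interval $[1,2]$. Without any data, $X^0$ estimates it with an error $O_P(\eps)$. The first theorem limits what the data can add, even when $b$, $\sigma$, $\mu$ and $\phi$ are known.

\begin{theo}\label{th:lower}
Assume {\upshape(A1)--(A3)}. For every estimator $\wh X$ based on $\mathbf X_{n,T}$,
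\[
P\Big(\|\wh X-X\|_{L^2[1,2]}\ge c\min\big\{\eps,\ n^{-Ce^{-\rho T}}\big\}\Big)\ge\frac13 .
\]
\end{theo}

The order $e^{-\rho T}$ of the exponent is attained.

\begin{theo}\label{th:upper}
Assume {\upshape(A1)}, {\upshape(A4)} and {\upshape(A5)}. If $e^{-\rho T}\log n\ge C\log(e/\eps)$, there is an estimator $\wh X$ based on $\mathbf X_{n,T}$ such that
\[
P\Big(\sup_{1\le t\le2}|\wh X_t-X_t|>\eps\, n^{-ce^{-\rho T}}\Big)\le\frac{Ce^{\rho T}}{\log n}.
\]
The estimator uses $\sigma$, $\mu$, $\eps$ and $K$, but neither $b$ nor $\phi$.
\end{theo}

\begin{defi}
The memory horizon is $\displaystyle T^*_{n,\eps}=\frac1\rho\log\frac{\log n}{\log(e/\eps)}$.
\end{defi}

Substituting $T^*_{n,\eps}$ into the two theorems gives the following.

\begin{coro}\label{co:horizon}
Assume {\upshape(A1)--(A5)}. If $T^*_{n,\eps}-T\to\infty$, the path on $[1,2]$ can be estimated with uniform error $o_P(\eps)$. If $T\ge T^*_{n,\eps}+C$, every estimator has $L^2$ error at least $c\eps$ with probability at least $1/3$.
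\end{coro}

The last theorem describes what sampling does to the mutual singularity of the transition laws.

\begin{theo}\label{th:cutoff}
Assume {\upshape(A1)--(A3)}. Fix $\eps$ and two initial segments $\phi\ne\phi'$. Let $n\to\infty$, write $T=T_n=\rho^{-1}\log\log n+s_n$, and put $d_n=\TV(P^{\phi}_{n,T_n},P^{\phi'}_{n,T_n})$.
\begin{enumerate}
\item[\upshape(i)] If $s_n\to-\infty$ and {\upshape(A4)}, {\upshape(A5)} hold, then $d_n\to1$.
\item[\upshape(ii)] If $s_n$ is bounded below, then $\limsup d_n<1$.
\item[\upshape(iii)] If $s_n\to+\infty$ and the segment process $(X_{t+u})_{u\in[-1,0]}$ has an invariant probability measure, then $d_n\to0$.
\end{enumerate}
\end{theo}

\begin{remark}
Theorems \ref{th:lower} and \ref{th:upper} determine the exponent of the rate up to a factor that is bounded uniformly in $T$. We do not determine its exact value at a given $T$.
\end{remark}

\section{Examples}\label{sec:examples}

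Let $\mu$ consist of finitely many atoms and a density $f$ that is $C^\infty$ up to the endpoints on each interval of a finite partition of $[0,1]$. Extend $f$ by zero, and write $[f^{(j)}](\tau)$ for the jump of $f^{(j)}$ at $\tau$. The order of a point $\tau$ is $0$ if it is an atom. Otherwise it is $j+1$ for the first $j$ with $[f^{(j)}](\tau)\neq0$. For $\re z\ge0$, integration by parts gives
\[
\int e^{zu}f(u)\,\df u=\sum_\tau\sum_{j<k}(-z)^{-j-1}[f^{(j)}](\tau)\,e^{\tau z}+O\big(|z|^{-k}e^{\re z}\big).
\]
Hence (A4) holds, with the points of finite order as the $\tau_i$, whenever the point $1$ has finite order. Orders need not be integers. The density $(1-u)^{\kappa-1}$ with $\kappa>0$ has $M(z)=\Gamma(\kappa)z^{-\kappa}e^z-(1+o(1))/z$.

\begin{table}[h]
\caption{The constant $1/\rho$ in the memory horizon. Densities are on $[0,1]$, and $\delta_\tau$ is the unit mass at $\tau$.}\label{tab}
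\centering
\begin{tabular}{lll}
\hline
Delay measure & Optimal $(\tau,\kappa)$ & $1/\rho$\\
\hline
finitely many atoms, the last at $1$ & $(1,0)$ & $1/\log2$\\
$\df u$ & $(1,1)$ & $1/\log4$\\
$(1-u)^{\kappa-1}\df u$ & $(1,\kappa)$ & $1/\log(2+2\kappa)$\\
$\delta_\tau+\df u$, \ $\tau\le1/2$ & $(1,1)$ & $1/\log4$\\
$\delta_\tau+\df u$, \ $\tau\ge1/2$ & $(\tau,0)$ & $\tau/\log2$\\
$\delta_{0.3}+(1_{\{u\le0.8\}}+1-u)\,\df u$ & $(0.8,1)$ & $0.8/\log4$\\
\hline
\end{tabular}
\end{table}

The fourth and fifth rows of Table \ref{tab} show a transition. An atom added to a moving average changes $\rho$ exactly when it lies beyond half of the maximal delay, however small its mass. In the last row the jump at $0.8$ prevails over both the sharper atom at $0.3$ and the more distant kink at $1$.

Every $\mu$ satisfies (A3) with the single pair $(1,0)$. By Theorem \ref{th:lower}, no delay measure has a longer horizon than a point delay, up to an additive constant. A density that is $C^\infty$ on the whole line satisfies (A3) with the pair $(1,\kappa)$ for every $\kappa$, so the early path is then lost after a time $o(\log\log n)$. Finally, if $\eps=n^{-v}$ with $0<v\le1/2$, then $T^*_{n,\eps}\to\rho^{-1}\log(1/v)$. With polynomially small noise the horizon therefore stays bounded as the sample grows.

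\section{Proofs}\label{sec:proofs}

Lemmas \ref{le:kernel}--\ref{le:coupling} prepare the lower bounds, and Lemmas \ref{le:inverse}--\ref{le:recursion} construct the estimator. We use the standard consequences of (A1): for $p\in\{2,4\}$ and $0\le s<t$,
\begin{equation}\label{moments}
\Big\|\sup_{u\le t}|X_u|\Big\|_p+\frac{\|X_t-X_s\|_p}{(t-s)^{1/2}}\le C(1+\|\phi\|_\infty)e^{Ct}.
\end{equation}
The same increment bound follows for $H_t$ and $\sigma_t$ when $s\ge1$.

\begin{enumerate}
\item[(N7)] Fix $g\in C^\infty[0,\infty)$ with $g(0)=1$, $g=0$ on $[1,\infty)$, and $\int x^jg(x)\,\df x=0$ for all integers $0\le j\le\max_i\kappa_i$. Put $g_\lambda(u)=g(\lambda u)1_{\{u\ge0\}}$. For $\Lambda\ge1$ and $y\ge0$, let
\[
\lambda(t)=\Lambda\exp(ye^{\rho t}),\qquad k_s=g_{\lambda(s)}^2+(\mu*g_{\lambda(s)})^2 .
\]
\end{enumerate}
The constants in the next two lemmas do not depend on $\Lambda$ or $y$.

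\begin{lemm}\label{le:kernel}
Assume {\upshape(A3)}. For all large $\Lambda$ and all $s,y\ge0$,
\[
\int k_s(u)\,\df u\le\frac{C}{\lambda(s)},\qquad\int k_s(u)\lambda(s+u)\,\df u\le C\Lambda^{-1/2}\lambda(s).
\]
\end{lemm}

\begin{proof}[\bf Proof]
The first bound is Young's inequality. Write $\lambda=\lambda(s)$, so that $\lambda(s+u)=\Lambda^{1-e^{\rho u}}\lambda^{e^{\rho u}}$. The set $\{e^{\rho u}\le3/2\}$ contains the support of $g_\lambda$, and it contributes at most $C\lambda^{1/2}\le C\Lambda^{-1/2}\lambda$ to the second integral. Off this set, $\Lambda^{1-e^{\rho u}}\le\Lambda^{-1/2}$. It remains to prove
\begin{equation}\label{chord}
\int(\mu*g_\lambda)^2(u)\,\lambda^{e^{\rho u}}\df u\le C\lambda .
\end{equation}

Let $l(u)=l_0+l_1u$ be the affine function that agrees with $e^{\rho u}$ at two consecutive points of the set $\{0,\tau_1,\dots,\tau_m\}$. By convexity and \eqref{rho},
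\[
l(\tau_i)\le e^{\rho\tau_i}\le2+2\kappa_i\qquad\text{for every }i.
\]
The maximum of these finitely many functions $l$ is at least $e^{\rho u}-C/\lambda$ on $[0,1+1/\lambda]$, which contains the support of $\mu*g_\lambda$. So it suffices to prove \eqref{chord} with each $l(u)$ in place of $e^{\rho u}$.

Put $z=\frac12l_1\log\lambda+\ii\omega$. The vanishing moments of $g$ for $|z|\le\lambda$, and one integration by parts for $|z|\ge\lambda$, give
\[
(1+|z|)^{-\kappa_i}\Big|\int e^{zu}g_\lambda(u)\,\df u\Big|\le\frac{C\lambda^{-1-\kappa_i}}{1+|\omega|/\lambda}.
\]
By Plancherel's theorem and (A3),
\[
\int(\mu*g_\lambda)^2(u)\,\lambda^{l(u)}\df u\le C\sum_i\lambda^{l(\tau_i)-1-2\kappa_i}\le C\lambda.\qedhere
\]
\end{proof}

\begin{enumerate}
\item[(N8)] Let $\psi\colon[-1,\infty)\to\mathbb R^d$ be deterministic, continuous, absolutely continuous on $[0,\infty)$, and zero on $[2,\infty)$. Put $\alpha=\|\psi\|_\infty+\|\dot\psi\|_{L^2(0,\infty)}$ and $\phi'=\phi+\eps\psi$ on $[-1,0]$.
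\end{enumerate}

\begin{lemm}\label{le:control}
Assume {\upshape(A1)--(A3)}, and let $\Lambda$ be large. There is a continuous adapted process $D$, equal to $\psi$ on $[-1,0]$, with the following properties.
\begin{enumerate}
\item[\upshape(i)] On every bounded time interval, the relative entropy of the law of $X+\eps D$ with respect to the law of the solution started from $\phi'$ is at most $C\alpha^2(1+\eps^2\lambda(3))$.
\item[\upshape(ii)] $E\|D-\psi\|_{L^2(0,\infty)}^2\le C\alpha^2/\Lambda$.
\item[\upshape(iii)] $E\big[|D_t|^2+\int_{t-1}^t|D_s|^2\df s\big]\le C\alpha^2\lambda(3)/\lambda(t-1)$ for $t\ge2$.
\end{enumerate}
\end{lemm}

\begin{proof}[\bf Proof]
With $Y=X+\eps D$ and $v_s=\sigma(Y_s,(\mu*Y)_s)-\sigma_s$, define $D$ by
\begin{equation}\label{volterra}
D_t=\psi_t+\int_0^tg_{\lambda(s)}(t-s)\,v_s\,\df W_s .
\end{equation}
By the stochastic Fubini theorem this means $\df D_t=(\dot\psi_t+F_t)\,\df t+v_t\,\df W_t$, where
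\[
F_t=\int_0^t\lambda(s)\,g'\big(\lambda(s)(t-s)\big)v_s\,\df W_s .
\]
Since $\lambda$ is locally bounded, Picard iteration gives a unique continuous solution with locally bounded second moments.

Let $f(t)=E[|D_t|^2+|(\mu*D)_t|^2]$ and $f_0(t)=|\psi_t|^2+|(\mu*\psi)_t|^2$. Then $E|v_s|^2\le C\eps^2f(s)$, and It\^o's isometry gives
\[
f(t)=f_0(t)+\int_0^tk_s(t-s)\,E|v_s|^2\,\df s .
\]
Integrate over a bounded interval, once with weight $1$ and once with weight $\lambda$. By Lemma \ref{le:kernel}, the last term contributes at most half of the left side when $\Lambda$ is large. Since $f_0$ vanishes after time $3$,
\begin{equation}\label{renewal}
\int_0^\infty f\le C\alpha^2,\qquad\int_0^\infty\lambda f\le C\alpha^2\lambda(3).
\end{equation}
Assertions (ii) and (iii) follow from \eqref{volterra}, \eqref{renewal} and the isometry.

The process $Y$ solves \eqref{sfde} with initial segment $\phi'$ and with $\df W_t+u_t\,\df t$ in place of $\df W_t$, where
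\[
u_t=(\sigma^\top a^{-1})(Y_t,(\mu*Y)_t)\Big\{\dot\psi_t+F_t+\eps^{-1}\big(b(X_t,H_t)-b(Y_t,(\mu*Y)_t)\big)\Big\}.
\]
The matrix $\sigma^\top a^{-1}$ is bounded by (A2), and $E\int|F_t|^2\df t\le C\eps^2\int\lambda f$. Hence $E\int|u_t|^2\df t\le C\alpha^2(1+\eps^2\lambda(3))$. The relative entropy in (i) is at most half of this expectation. To see this, stop $u$ when $\int|u_t|^2\df t$ reaches a given level, and apply Girsanov's theorem and uniqueness in law. Then let the level tend to infinity, using lower semicontinuity.
\end{proof}

In the next two lemmas, $A$ stands for $C(1+\|\phi\|_\infty+\|\phi'\|_\infty)e^{CT}$. The first one applies the freezing argument of Fournier and Printems \cite{FP} at all dyadic scales.

\begin{lemm}\label{le:gauss}
Assume {\upshape(A1)} and {\upshape(A2)}. For $1\le s<t\le T+1$ and $\ell=t-s\le1$,
\[
E\,\TV\big(\mathrm{Law}(X_t\mid\cF_s),\ \cN(X_s,\eps^2\ell a_s)\big)\le A\eps^{-1}\ell^{1/2}.
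\]
\end{lemm}

\begin{proof}[\bf Proof]
If $\sigma\sigma^\top\ge K^{-1}I$, a linear change of variables that standardizes the first law shows that
\begin{equation}\label{gaussTV}
\TV\big(\cN(x,\eps^2\ell\sigma\sigma^\top),\cN(x',\eps^2\ell\sigma'\sigma'^\top)\big)\le C\Big(\frac{|x-x'|}{\eps\ell^{1/2}}+|\sigma-\sigma'|\Big).
\end{equation}
Let $s_j=t-2^{-j}\ell$ and $\pi_j=E[\cN(X_{s_j},\eps^2(t-s_j)a_{s_j})\mid\cF_s]$. Then $\pi_0$ is the Gaussian law in the statement, and $\pi_j$ converges weakly to $\mathrm{Law}(X_t\mid\cF_s)$ almost surely. Conditioning on $\cF_{s_j}$ shows that also
\[
\pi_j=E\big[\cN\big(X_{s_j}+\eps\sigma_{s_j}(W_{s_{j+1}}-W_{s_j}),\ \eps^2(t-s_{j+1})a_{s_j}\big)\,\big|\,\cF_s\big].
\]
By \eqref{moments}, the mean displayed here is within $A2^{-j}\ell$ of $X_{s_{j+1}}$ in $L^2(P)$, and $\|\sigma_{s_{j+1}}-\sigma_{s_j}\|_2\le A(2^{-j}\ell)^{1/2}$. Convexity and \eqref{gaussTV} give $E\,\TV(\pi_j,\pi_{j+1})\le A\eps^{-1}(2^{-j}\ell)^{1/2}$. Sum over $j$ and use the lower semicontinuity of $\TV$.
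\end{proof}

\begin{lemm}\label{le:grid}
Assume {\upshape(A1)} and {\upshape(A2)}. Let $n$ exceed a large constant, let $0<\ell\le1/(2n)$, and put $t_i=T+i/n$. Let $(X,X')$ be any coupling on $[-1,t_{-1}]$ of the solutions started from $\phi$ and $\phi'$. Write $\Delta=X'-X$ and
\[
E_0=\Big\{|\Delta_{t_{-1}}|^2+\int_{t_{-1}-1}^{t_{-1}}|\Delta_s|^2\df s\le\ell^2\Big\}.
\]
The coupling extends to $[-1,T+1]$ in such a way that $P(E_0,\ \mathbf X_{n,T}\ne\mathbf X'_{n,T})\le An^2\ell^{1/2}$.
\end{lemm}

\begin{proof}[\bf Proof]
Put $s_i=t_i-\ell$ and proceed for $i=0,\dots,n$ as follows. On $[t_{i-1},s_i]$, drive both equations by the same new Wiener process. At time $s_i$, couple the conditional laws of $X_{t_i}$ and $X'_{t_i}$ maximally. Then fill in each path on $[s_i,t_i]$ according to its own conditional law, given its past and its endpoint. Both processes have the correct law.

Let $\iota_i$ be the indicator of the event that $E_0$ holds and $\Delta_{t_j}=0$ for $0\le j<i$. It is known at time $t_{i-1}$. Put
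\[
m_i=\sup_{[t_{i-1},s_i]}|\Delta|^2,\qquad f_i=\int_{t_{i-1}}^{s_i}\big(|\Delta_s|^2+|(\mu*\Delta)_s|^2\big)\df s .
\]
Doob's inequality gives $E[\iota_im_i]\le C\ell^21_{\{i=0\}}+CE[\iota_if_i]$. If $\Delta_{t_j}=0$, then $|\Delta_s|\le|X_s-X_{t_j}|+|X'_s-X'_{t_j}|$. Apply Young's inequality up to the last $s_i$ with $\iota_i=1$, and use \eqref{moments} on the intervals $[s_j,t_j]$. This yields
\[
\sum_iE[\iota_if_i]\le\frac Cn\sum_iE[\iota_im_i]+A^2n\ell^2 .
\]
For large $n$ the two inequalities imply $\sum_iE[\iota_i(m_i+f_i)]\le A^2n\ell^2$.

Let $\sigma'_s$ be the diffusion coefficient along $X'$. Comparing $\sigma'_{s_i}-\sigma_{s_i}$ with the average of $\sigma'_s-\sigma_s$ over $[s_i-\ell,s_i]$, we obtain
\[
E\big[\iota_i|\sigma'_{s_i}-\sigma_{s_i}|^2\big]\le C\ell^{-1}E[\iota_if_i]+A^2\ell\le A^2n\ell .
\]
By Lemma \ref{le:gauss} and \eqref{gaussTV}, $P(\iota_i=1,\ \Delta_{t_i}\neq0)\le A\eps^{-1}(n\ell)^{1/2}$. Sum over $i$ and use $\eps^{-1}\le n^{1/2}$.
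\end{proof}

\begin{lemm}\label{le:coupling}
Assume {\upshape(A1)--(A3)}, fix a large $\Lambda$, and let $n$ exceed a large constant. For a suitable $y$, the pair $(X,D)$ of Lemma \ref{le:control} can be coupled with the solution $X'$ started from $\phi'$ so that
\[
X'=X+\eps D\ \text{ on }[-1,2]\qquad\text{and}\qquad\mathbf X'_{n,T}=\mathbf X_{n,T},
\]
except on an event of probability at most
\[
(1-e^{-\Gamma})^{1/2}+\frac{1+\alpha^2+\|\phi\|_\infty+\|\phi'\|_\infty}{n},\qquad\text{where }\ \Gamma=C\alpha^2\big(1+\eps^2n^{Ce^{-\rho T}}\big).
\]
\end{lemm}

\begin{proof}[\bf Proof]
Take $\ell=(ne^T)^{-C'}$, with $C'$ so large that the bound in Lemma \ref{le:grid} is at most $(1+\|\phi\|_\infty+\|\phi'\|_\infty)/n$. Take $y=C''(1+e^{-\rho T}\log n)$. Since $T\ge6$,
\[
\lambda(3)/\lambda(T-2)\le\exp\big(-cC''(e^{\rho T}+\log n)\big).
\]
For large $C''$, the bound in Lemma \ref{le:control}(iii) at $t=t_{-1}$ is therefore at most $\alpha^2\ell^2/n$. The entropy in Lemma \ref{le:control}(i) is at most $\Gamma$.

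The Bretagnolle--Huber inequality \cite[Section 2.4]{Ts} states that relative entropy at most $\Gamma$ implies total variation at most $(1-e^{-\Gamma})^{1/2}$. Hence we can construct $X'$ on $[-1,t_{-1}]$, equal to $X+\eps D$ outside an event of at most that probability. By Markov's inequality, the failure of $E_0$ adds at most $\alpha^2/n$. Now apply Lemma \ref{le:grid}.
\end{proof}

We turn to the estimator.
\begin{enumerate}
\item[(N9)] Let $(\tau,\kappa)$ be a pair attaining the minimum in \eqref{rho}, and fix an integer $r_0\ge\kappa+2$. Let $L(u)=(1+\kappa)(1+\rho(u-\tau))$. This is the tangent to $e^{\rho u}/2$ at $\tau$, so
\begin{equation}\label{tangent}
L(u)\le\tfrac12e^{\rho u}\qquad(u\in\mathbb R).
\end{equation}
As $L(0)<1/2<L(\tau)$, there is $u_0\in(0,1)$ with $L(u_0)=1/2$.
\end{enumerate}

We invert the convolution with $\mu$ along a vertical line whose position depends on the frequency $\nu$ to be resolved. Zeros of $M$ are avoided by averaging over circles, as in the classical construction of fundamental solutions \cite[Section 7.3]{Hor}.

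\begin{lemm}\label{le:inverse}
Assume {\upshape(A4)}. For each large $\nu$ there is a linear map $\cK\colon C_c^{r_0}(\mathbb R)\to C(\mathbb R)$, commuting with translations and with differentiation, such that:
\begin{enumerate}
\item[\upshape(i)] $\langle Y,f\rangle=\langle\mu*Y,\cK f\rangle$ for every bounded measurable $Y$ of compact support;
\item[\upshape(ii)] if $f$ is supported in $[0,\infty)$, $\|f\|\le1$ and $\|f^{(r_0)}\|\le\nu^{r_0}$, then
\[
\|\cK f\|_{L^2(-\infty,u]}\le Ce^{|u|}\nu^{L(u)-1}\qquad(u\in\mathbb R).
\]
\end{enumerate}
\end{lemm}

\begin{proof}[\bf Proof]
We claim that there is $c>0$ such that each $z$ with large real part admits a rational radius $s(z)\in(0,1]$ with
\begin{equation}\label{minmod}
|M(z+\zeta)|\ge c\,\ol M(z)\qquad\text{for }|\zeta|=s(z).
\end{equation}
Indeed, let $\re z_k\to\infty$. By (A4), a subsequence of the functions $\zeta\mapsto M(z_k+\zeta)/\ol M(z_k)$ converges uniformly on the unit disc to $\sum_i\alpha_ie^{\tau_i\zeta}$, where $\sum_i|\alpha_i/c_i|=1$. The limit is not identically zero, so it has no zero on some circle of rational radius. The claim follows by contradiction. Taking the first admissible radius in a fixed enumeration makes $s$ measurable.

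Put $\vartheta=\rho(1+\kappa)\log\nu$, which we may assume is at least $2$. Write $z=\vartheta+\ii\omega$, $z_\theta=z+s(z)e^{\ii\theta}$ and $\check f(z)=\int e^{-zt}f(t)\,\df t$. Define
\[
\cK f(t)=\re\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_{\mathbb R}\frac{\check f(z_\theta)}{M(z_\theta)}\,e^{z_\theta t}\,\df\omega\,\df\theta .
\]
By \eqref{minmod}, $|M(z_\theta)|^{-1}\le Ce^{-\vartheta\tau}|z_\theta|^\kappa$. So the integral converges absolutely, and $\cK$ commutes with translations and differentiation. Pairing with $\mu*Y$ cancels the factor $M$. The mean value property in $\theta$ and Parseval's identity then give (i).

For (ii), note that $|\check f(z_\theta)|^2$ is at most $C$ times the integral of $|\check f|^2$ over the disc of radius $2$ about $z$. This disc lies in the right half-plane, and $f$ is supported in $[0,\infty)$. Plancherel's theorem therefore gives $\int|\check f(z_\theta)|^2\df\omega\le C\|f\|^2$. The same holds for $f^{(r_0)}$, whose transform is $z^{r_0}\check f(z)$. Since $|z|^\kappa\le\nu^\kappa(1+|z/\nu|^{r_0})$, we get
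\[
\Big(\int|\check f(z_\theta)/M(z_\theta)|^2\df\omega\Big)^{1/2}\le Ce^{-\vartheta\tau}\nu^\kappa .
\]
Expand $\exp(s(z)e^{\ii\theta}t)$ in powers of $t$, and apply Plancherel's theorem to each term. This gives
\[
\|\cK f\|_{L^2[u-1,u]}\le Ce^{|u|}e^{\vartheta(u-\tau)}\nu^\kappa=Ce^{|u|}\nu^{L(u)-1}.
\]
Summing over $u,u-1,u-2,\dots$ proves (ii).
\end{proof}

Volatility will be estimated by products of two estimates of the same increment, and the two errors must not create a bias. The map $\cK$ mixes all times, so we separate the errors by scale.

\begin{enumerate}
\item[(N10)] Fix a power $q$ of $4$ and a function $\varphi\in C^{r_0+1}(\mathbb R)$ supported in $[0,1]$, with $\|\varphi\|=1$. We require that $\varphi$ be a polynomial of degree at most $r_0+2$ between consecutive points of $\mathbb Z/q$, and that it be orthogonal to all polynomials of degree at most $r_0+2$. For $q\ge2r_0+6$, one can normalize the derivative of order $r_0+3$ of a B-spline of degree $2r_0+5$.

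\item[(N11)] A \emph{level} is a number $N\in\{q,q^2,\dots\}$. Its \emph{cells} are the intervals $J=[t_J,t_J+1/N)\subset[1,T]$ with $t_J\in\mathbb Z/N$. Let $B(N)$ be the least power of $2$ that is at least $4(\log N)^{(\log4)/(\rho u_0)}$. A \emph{band} is a pair $\beta=(N,i)$ with integer \emph{index} $0\le i<B(N)$. Bands are ordered lexicographically. With $\nu=NB(N)$, put
\[
\varphi_{\beta,J}(t)=\nu^{1/2}\varphi\big(\nu(t-t_J)-i\big),\quad w_{\beta,J}=\int\varphi_{\beta,J}\,\df W,\quad\chi_\beta=(w_{\beta,J}w_{\beta,J}^\top-I)_J .
\]
Let $\cG_\beta$ be generated by $\cF_1$, the values of $W$ on $\mathbb Z/N$, and all $w_{\beta',J'}$ with $\beta'<\beta$.
\end{enumerate}

The $\sigma$-fields $\cG_\beta$ increase with $\beta$. The supports of distinct functions $\varphi_{\beta,J}$ of the same level do not overlap. A function of lower level is a polynomial of degree at most $r_0+2$ on the support of $\varphi_{\beta,J}$, and $\int\varphi_{\beta,J}=0$. Consequently, given $\cG_\beta$, the $w_{\beta,J}$ are independent standard Gaussian vectors.

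\begin{enumerate}
\item[(N12)] Let $G$ be an event, $\cB$ a set of bands and $p\ge2$. For a random element $\xi$ of a Hilbert space, define
\[
[\xi]_{p,\cB}=\inf\Big\{\sum_{\beta}\big\||U_\beta|_{\rm op}\big\|_p+\big\|1_G|\xi^\circ|\big\|_p\Big\}.
\]
The infimum runs over all finite decompositions $\xi=\sum_{\beta\in\cB}U_\beta\chi_\beta+\xi^\circ$ in which each $U_\beta$ is a $\cG_\beta$-measurable linear map. We call $\xi^\circ$ the remainder.
\end{enumerate}

\begin{lemm}\label{le:calculus}
The functional $[\,\cdot\,]_{p,\cB}$ is subadditive and has the following properties. In {\upshape(ii)} and {\upshape(iii)}, the vectors $\xi=(\xi_J)$ and $\xi'=(\xi'_J)$ have at most $3N$ components, each of bounded dimension.
\begin{enumerate}
\item[\upshape(i)] For a deterministic linear map $U$, we have $[U\xi]_{p,\cB}\le|U|_{\rm op}[\xi]_{p,\cB}$. If $U$ is $\cG_\beta$-measurable for every $\beta\in\cB$, then $[U\xi]_{p,\cB}\le\||U|_{\rm op}\|_{2p}[\xi]_{2p,\cB}$.
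\item[\upshape(ii)] $\|1_G\max_J|\xi_J|\|_p\le C(p+\log N)[\xi]_{p,\cB}$.
\item[\upshape(iii)] If $\cB\cap\cB'=\emptyset$, then
$[(\xi_J\otimes\xi'_J)_J]_{p,\cB\cup\cB'}\le C(p+\log N)[\xi]_{2p,\cB}[\xi']_{2p,\cB'}$.
\end{enumerate}
\end{lemm}

\begin{proof}[\bf Proof]
Subadditivity and (i) follow from the definition and H\"older's inequality. Given $\cG_\beta$, each coordinate of $U_\beta\chi_\beta$ is a linear form, of norm at most $|U_\beta|_{\rm op}$, in independent centred subexponential matrices. Bernstein's inequality and a union bound give
\begin{equation}\label{bern}
\Big\|\max_J|(U_\beta\chi_\beta)_J|\Big\|_p\le C(p+\log N)\big\||U_\beta|_{\rm op}\big\|_p ,
\end{equation}
which implies (ii).

For (iii), multiply out two decompositions. As no band occurs in both, the terms free of remainders add up to
\[
\sum_{\beta\in\cB}(U_\beta\chi_\beta)_J\otimes\sum_{\beta'\in\cB',\,\beta'<\beta}(U'_{\beta'}\chi_{\beta'})_J
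\]
plus the analogous sum over $\beta<\beta'$. The inner sum is $\cG_\beta$-measurable. Hence the term with index $\beta$ is a $\cG_\beta$-measurable linear image of $\chi_\beta$, with operator norm at most $|U_\beta|_{\rm op}\sum_{\beta'}\max_J|(U'_{\beta'}\chi_{\beta'})_J|$. Apply H\"older's inequality and \eqref{bern}. The other terms form the new remainder. Each is bounded by the Euclidean norm of a remainder times the maximum norm of the other factor.
\end{proof}

\begin{enumerate}
\item[(N13)] Put $\gamma=\frac16e^{-\rho(T+2)}\log n$ and $\Theta(t)=\gamma e^t/\eps$. Let $h=\mu*(X1_{[0,T+1]})$. This function is supported in $[0,T+2]$ and equals $H$ on $[1,T+1]$.
\item[(N14)] For a level $N$, let $\ol X$ be the piecewise constant Euler scheme with step $1/N$, started at time $1$ from the true segment $X|_{[0,1]}$. Put $\ol H=\mu*\ol X$. Both are $\cG_\beta$-measurable for every band of level at least $N$. They are used in the analysis only.
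\end{enumerate}

\begin{lemm}\label{le:good}
Assume {\upshape(A1)}, {\upshape(A5)} and $\gamma\ge1$. There are an estimator $\wh h^0$ and an event $G$, with $P(G^c)\le C(1+\|\phi\|_\infty^4)/\gamma$, such that the following bounds hold on $G$ for all integers $1\le j\le T+1$ and all bands $\beta=(N,i)$:
\begin{gather}
\sup_{0\le t\le j}(|X_t|+|H_t|)\le\Theta(j)^C,\label{G1}\\
|X_t-X_s|\le(\Theta(j)\log N)^CN^{-1/2}\qquad(s,t\in[0,j],\ |t-s|\le1/N),\label{G2}\\
\sum_{J\subset[1,j]}\Big(|X_{t_J}-\ol X_{t_J}|^2+|H_{t_J}-\ol H_{t_J}|^2+\Big|\frac1\eps\int\varphi_{\beta,J}\,\df X-\sigma_{t_J}w_{\beta,J}\Big|^2\Big)\le(\Theta(j)\log N)^C,\label{G3}\\
\|\wh h^0-h\|_{L^2[T,\infty)}\le\Theta(T)^Cn^{-1/4}.\label{G4}
\end{gather}
\end{lemm}

\begin{proof}[\bf Proof]
We choose the four exponents successively. The bound \eqref{G1} follows from \eqref{moments} and Markov's inequality. After stopping at the threshold in \eqref{G1}, the exponential martingale inequality on each interval of the grid $\mathbb Z/N$ gives \eqref{G2}.

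By \eqref{moments}, Gronwall's inequality and It\^o's isometry, each summand in \eqref{G3} has expectation at most $C(1+\|\phi\|_\infty^2)e^{Cj}/(\eps^2N)$. Apply Markov's inequality. For a large exponent the resulting probabilities are summable over $j$ and $\beta$, because the levels are geometric and $B(N)\le C(\log N)^C$.

For \eqref{G4}, divide the observed increments into consecutive groups of size comparable to $\sqrt n$. On the time span of a group, let $\wh a$ be its realized covariance matrix divided by $\eps^2$ times the length of the span. The usual bias and variance bounds, with \eqref{moments}, give
\[
E|\wh a-a_t|^2\le C(1+\|\phi\|_\infty^4)e^{CT}\eps^{-4}n^{-1/2}
\]
for $t$ in the span. There, set $\wh h^0_t=\Psi_R(x,\wh a)$, where $x$ is the first observation of the group and $R$ is the bound \eqref{G1} for $j=T+1$. After time $T+1$, the function $h$ depends only on $X|_{[T,T+1]}$, and we define $\wh h^0$ by inserting the step interpolation of the sample. Now use (A5) and Markov's inequality.
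\end{proof}

From now on, $G$ in (N12) is this event. Let $N(t)$ be the least level not smaller than $\exp\{\gamma(2e^{\rho t}-e^{\rho t/2})\}$. Let $\cB(t;k,j)$ be the set of bands of level at least $N(t)$ whose index is congruent to $j$ modulo $4^k$.

\begin{lemm}\label{le:recursion}
Assume {\upshape(A1)}, {\upshape(A4)} and {\upshape(A5)}. There are constants $C_1,C_2$ such that the following holds if $\gamma\ge C_2\log(e/\eps)$. For all $S\ge1$ and all integers $0\le k\le S/u_0$ and $0\le j<4^k$, there is an estimator $\wh h$ of $h$ in $L^2[S,S+1]$ with
\begin{equation}\label{induction}
[\wh h-h]_{p,\cB(S;k,j)}\le\Theta(S)^{C_1}N(S)^{-1/2},\qquad p=2\cdot8^k .
\end{equation}
Moreover, there is an estimator $\wh X$ with $\big\|1_G\sup_{[1,2]}|\wh X-X|\big\|_2\le\Theta(1)^{C_1}e^{-\gamma/4}$.
\end{lemm}

\begin{proof}[\bf Proof]
For $S>T+2$ take $\wh h=0$. For $T\le S\le T+2$ take $\wh h=\wh h^0$, and use \eqref{G4} and $N(T+2)\le\sqrt n$. We proceed backwards in steps of length $u_0$. So let $1\le S<T$, and suppose that \eqref{induction} holds at all times from $S+u_0$ on.

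Write $N=N(S)$ and $\nu=NB(N)$, and take $\cK$ from Lemma \ref{le:inverse}. In this proof $A$ stands for $\Theta(S)^C$, where $C$ \emph{does not depend on $C_1$ or $C_2$}. In particular, $p$, $\log\nu$ and $B(N)$ are at most $A$. Call the intervals of the grid $\mathbb Z/\sqrt N$ blocks. We use the cells $J$ of level $N$ that lie in blocks meeting $[S,(S+1)\wedge T)$. There are at most $3N$ of them.

Let $R\le A$ be the bound \eqref{G1} on these cells. Project $\ol X$ and $\ol H$ onto the ball of radius $R$, which preserves \eqref{G3} on $G$. Put
\[
\ol\sigma_J=\sigma(\ol X_{t_J},\ol H_{t_J}),\qquad\Xi_J=(X_{t_J},a_{t_J}),\qquad\ol\Xi_J=(\ol X_{t_J},\ol\sigma_J\ol\sigma_J^\top).
\]
Then $|\ol\sigma_J|\le A$ everywhere, and $|\Xi-\ol\Xi|\le A$ on $G$. For $i=0,1,2,3$, let $\cB_i=\cB(S+u_0;k+1,j+4^ki)$. These four sets are disjoint, and all their levels exceed $N$.

\medskip\noindent\emph{Step 1: assembling the later estimates.}
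Let $u_l=u_0+l/\log\nu$ and $I_l=[S+u_l,S+u_{l+1})$ for $l\ge0$. For each $i$, define $\wt h^i$ to be zero before $S+u_0$. On $I_l$, let it be the estimator given by the induction hypothesis for the triple $(S+u_l,k+1,j+4^ki)$. We claim that
\begin{equation}\label{sum}
\sum_{l\ge0}e^{u_l}\nu^{L(u_l)}\big[(\wt h^i-h)1_{I_l}\big]_{8p,\cB_i}\le1
\end{equation}
if $C_2$ is large in terms of $C_1$.

Indeed, for $u\ge u_0$ the definition of $N(\cdot)$ gives
\[
\log N(S+u)-e^{\rho u}\log\nu\ge\gamma e^{\rho S/2}(e^{\rho u}-e^{\rho u/2})-Ce^{\rho u}\log\Theta(S).
\]
We also have $e^{\rho u}-e^{\rho u/2}\ge ce^{\rho u}$ and $u+\log\Theta(S+u)\le Ce^{\rho u}\log\Theta(S)$. The ratio $\log\Theta(S)/(\gamma e^{\rho S/2})$ is uniformly small when $C_2$ is large. By \eqref{tangent} and \eqref{induction}, the $l$th term of \eqref{sum} is therefore at most $\exp(-c\gamma e^{\rho S/2}e^{\rho u_l})$. The sum is at most $C\log\nu\cdot\exp(-c\gamma e^{\rho S/2})\le1$.

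\medskip\noindent\emph{Step 2: deconvolution.}
Let $\beta$ be any band of level $N$. Fix $\pi\in C_c^\infty(0,1)$ with $\int\pi=1$, and put $\pi_J(t)=N^{1/2}\pi(N(t-t_J))$. Define the statistics
\[
V^i_{\beta,J}=-\eps^{-1}\langle\wt h^i,\cK\varphi'_{\beta,J}\rangle,\qquad\wh X^i_J=N^{1/2}\langle\wt h^i,\cK\pi_J\rangle .
\]
We show that
\begin{equation}\label{deconv}
\big[(V^i_{\beta,J}-\ol\sigma_Jw_{\beta,J})_J\big]_{8p,\cB_i}+\big[(\wh X^i_J-X_{t_J})_J\big]_{8p,\cB_i}\le A .
\end{equation}
With $h$ in place of $\wt h^i$, the two statistics would equal $\eps^{-1}\int\varphi_{\beta,J}\,\df X$ and $N^{1/2}\langle X,\pi_J\rangle$, by Lemma \ref{le:inverse}(i). By \eqref{G2} and \eqref{G3}, these vectors differ from $(\ol\sigma_Jw_{\beta,J})_J$ and $(X_{t_J})_J$ by remainders of norm at most $A(1+\max_J|w_{\beta,J}|)$ on $G$. It remains to control the effect of
\[
\wt h^i-h=\sum_l(\wt h^i-h)1_{I_l}-h^-,\qquad h^-=h1_{(-\infty,S+u_0)} .
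\]

Let $f$ be $\sum_Jx_J\varphi_{\beta,J}$ or $\sum_Jx_J\pi_J$, with $\sum_Jx_J^2=1$. The supports do not overlap, so $\|f^{(s)}\|\le C\nu^s$ for $0\le s\le r_0+1$. Also, $f$ vanishes before $S-N^{-1/2}$, and $\nu^{N^{-1/2}}\le C$. Lemma \ref{le:inverse}(ii) gives
\begin{equation}\label{opnorm}
\nu\|\cK f\|_{L^2(-\infty,S+u]}+\|\cK f'\|_{L^2(-\infty,S+u]}\le Ce^{|u|}\nu^{L(u)} .
\end{equation}
By duality, the linear maps defining $V^i_\beta$ and $\wh X^i$ have norm at most $C\eps^{-1}e^{u_l}\nu^{L(u_l)}$ on $L^2(I_l)$. By \eqref{sum}, all the intervals $I_l$ together contribute at most $C/\eps$ to \eqref{deconv}.

The part $h^-$, which is not estimated at all, produces a remainder. On $G$, the bounds \eqref{G1} and \eqref{G2} give $\|h^-\|\le A$, and $\|h^-(\cdot+s)-h^-\|\le A\nu^{-1/2}$ for $0\le s\le1/\nu$. The jumps created by truncation contribute terms of this same order. Hence $h^\flat=\nu\int_0^{1/\nu}h^-(\cdot+s)\,\df s$ vanishes after $S+u_0$ and satisfies $\|h^--h^\flat\|\le A\nu^{-1/2}$ and $\|(h^\flat)'\|\le A\nu^{1/2}$. By \eqref{opnorm} and $L(u_0)=1/2$,
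\[
|\langle h^-,\cK f'\rangle|\le|\langle h^--h^\flat,\cK f'\rangle|+|\langle(h^\flat)',\cK f\rangle|\le A,\qquad N^{1/2}|\langle h^-,\cK f\rangle|\le A .
\]
Taking the supremum over $(x_J)$ completes the proof of \eqref{deconv}.

\medskip\noindent\emph{Step 3: the diffusion matrix.}
Since $\log N\ge e^{\rho S}$, we have $B(N)\ge4^{k+1}$. So $\beta_i=(N,j+4^ki)$ is a band. For $i\in\{0,2\}$, put
\[
\wh\Xi^i_J=\big(\wh X^i_J,\ V^i_{\beta_i,J}(V^{i+1}_{\beta_i,J})^\top\big),\qquad\c B'_i=\{\beta_i\}\cup\cB_i\cup\cB_{i+1}.
\]
Write the two factors as $\ol\sigma_Jw_J+\eta_J$ and $\ol\sigma_Jw_J+\eta'_J$, with $w_J=w_{\beta_i,J}$. Their product minus $\ol\sigma_J\ol\sigma_J^\top$ is
\[
\ol\sigma_J(w_Jw_J^\top-I)\ol\sigma_J^\top+\ol\sigma_Jw_J\eta_J'^\top+\eta_Jw_J^\top\ol\sigma_J^\top+\eta_J\eta_J'^\top .
\]
The first term is a $\cG_{\beta_i}$-measurable linear image of $\chi_{\beta_i}$, with operator norm at most $A$. Lemma \ref{le:calculus}(i) applies to the next two terms, because $\beta_i$ precedes every band in $\cB_i\cup\cB_{i+1}$. Lemma \ref{le:calculus}(iii) applies to the last. Thus $\xi^i=\wh\Xi^i-\Xi$ satisfies
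\begin{equation}\label{pair}
[\xi^i]_{4p,\cB'_i}\le A\qquad(i=0,2).
\end{equation}
The sets $\cB'_0$ and $\cB'_2$ are disjoint subsets of $\cB(S;k,j)$.

\medskip\noindent\emph{Step 4: from the diffusion matrix to the delay term.}
Let $\Pi$ be the orthogonal projection that averages a vector over each block. Take $\wt\Xi=\Pi\wh\Xi^0$ as a pilot estimator, and put $\zeta=\wt\Xi-\Pi\ol\Xi$. Then $[\zeta]_{4p,\cB'_0}\le A$. A block contains $\sqrt N$ cells, so the map from a vector to the list of its block averages has norm $N^{-1/4}$. By Lemma \ref{le:calculus}(i) and (ii), and by \eqref{G2} at a level comparable to $\sqrt N$,
\begin{equation}\label{pilot}
\Big\|1_G\max_J\big(|\zeta_J|+|\wt\Xi_J-\Xi_J|\big)\Big\|_{4p}\le AN^{-1/4}.
\end{equation}

With $\Psi=\Psi_R$, define
\[
\wh h_J=\Psi(\wt\Xi_J)+\partial\Psi(\wt\Xi_J)(\wh\Xi^2_J-\wt\Xi_J).
\]
On $G$ we have $h_{t_J}=\Psi(\Xi_J)$. Taylor's formula, applied to $\Psi$ and to $\partial\Psi$, gives
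\[
\wh h_J-h_{t_J}=\partial\Psi\big((\Pi\ol\Xi)_J\big)\xi^2_J+\partial^2\Psi\big((\Pi\ol\Xi)_J\big)(\zeta_J,\xi^2_J)+\xi^\circ_J,
\]
where $|\xi^\circ_J|\le A(|\wt\Xi_J-\Xi_J|^2+|\zeta_J|^2|\xi^2_J|)$. By \eqref{pair} and Lemma \ref{le:calculus}(i) and (iii), the first two terms have $[\,\cdot\,]_{p,\cB(S;k,j)}\le A$. By \eqref{pilot}, Lemma \ref{le:calculus}(ii) and H\"older's inequality, $\|1_G\max_J|\xi^\circ_J|\|_p\le AN^{-1/2}$. Hence $\|1_G|\xi^\circ|\|_p\le A$.

Let $\wh h$ equal $\wh h_J$ on each cell $J$, and $\wh h^0$ after time $T$. The map from cell values to step functions in $L^2$ has norm $N^{-1/2}$. On $G$, we also have $|h_t-h_{t_J}|\le AN^{-1/2}$ for $t\in J$. So the left side of \eqref{induction} is at most $AN^{-1/2}$. The exponent in $A$ does not depend on $C_1$ or $C_2$. We may therefore choose first $C_1$ and then $C_2$, which closes the induction.

Finally, take $S=1$ and $k=0$, and let $\wh X$ be the step function formed by the first components of $\wt\Xi_J$. The last assertion follows from \eqref{pilot}, \eqref{G2} and $N(1)\ge e^\gamma$.
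\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:lower}]
Replacing $n$ by a fixed multiple adds observations and changes only the constants. So we may assume that $n$ exceeds any given constant. Fix a smooth function $\psi_0$ supported in $(1,2)$ with $\|\psi_0\|=1$. Take $\psi=\theta\psi_0$ with $\theta>0$ in (N8), so that $\phi'=\phi$.

By Lemma \ref{le:control}(ii), we can fix $\Lambda$ so that $P(\|D-\psi\|_{L^2[1,2]}>\theta/2)\le1/10$. Choose $\theta=c(1+\eps n^{Ce^{-\rho T}})^{-1}$ so that the exceptional probability in Lemma \ref{le:coupling} is at most $1/5$. With probability at least $2/3$, the paths $X$ and $X'$ then have the same sample and satisfy $\|X-X'\|_{L^2[1,2]}\ge\eps\theta/2$. On this event, any estimator errs by at least $\eps\theta/4$ for one of them. As $X$ and $X'$ have the same law,
\[
P\big(\|\wh X-X\|_{L^2[1,2]}\ge\eps\theta/4\big)\ge1/3 .
\]
It remains to note that $\eps\theta\ge c\min\{\eps,n^{-Ce^{-\rho T}}\}$.
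\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:upper}]
The hypothesis makes $\gamma/\log(e/\eps)$ as large as we need. For the estimator of Lemma \ref{le:recursion}, Markov's inequality and Lemma \ref{le:good} give
\[
P\Big(\sup_{[1,2]}|\wh X-X|>\eps e^{-\gamma/8}\Big)\le P(G^c)+\eps^{-2}\Theta(1)^{2C_1}e^{-\gamma/4}\le C/\gamma .
\]
By the definition of $\gamma$, this is the assertion. None of the statistics in the construction involves $b$ or $\phi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:cutoff}]
(i) We first show, following Scheutzow \cite{Sch}, that the laws of $X|_{[1,2]}$ under $\phi$ and $\phi'$ are mutually singular. Otherwise, some coupling of the two solutions has $X=X'$ on $[1,2]$ with positive probability. On this event the quadratic variations agree almost surely, so (A5) gives $\mu*(X-X')=0$ on $[1,2]$.

Thus, for $\Delta=(X-X')1_{[0,1]}$, the support of $\mu*\Delta$ lies in $(-\infty,1]$. By (A4), $\max\operatorname{supp}\mu=1$. Titchmarsh's theorem \cite[Theorem 4.3.3]{Hor} states that the right endpoints of the supports of non-zero compactly supported distributions add under convolution. Applied to each coordinate, it gives $X=X'$ on $[0,1]$. Repeating the argument yields $\phi=\phi'$, a contradiction.

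If $s_n\to-\infty$, the estimator of Theorem \ref{th:upper} is consistent under both initial segments. Its two laws therefore converge weakly in $L^2[1,2]$ to mutually singular limits. Their total variation distance is at most $d_n$, so lower semicontinuity gives $d_n\to1$.

(ii) Let $\psi=(\phi'-\phi)/\eps$ on $[-1,0]$ and $\psi_t=(1-t)_+\psi(0)$ for $t\ge0$. Then $\alpha\le2\|\phi-\phi'\|_\infty/\eps$. Since $n^{Ce^{-\rho T_n}}=\exp(Ce^{-\rho s_n})$ is bounded, so is $\Gamma$ in Lemma \ref{le:coupling}. That lemma gives $\limsup d_n<1$.

(iii) Under (A1) and (A2), if an invariant probability measure exists, the law of the segment process converges weakly to it from every initial segment. See \cite[end of Section 2.2]{KS}, which builds on \cite{HMS}. Given $\eta>0$, we can therefore choose an integer $t_0$ and a coupling $(\xi,\xi')$ of the two segments at time $t_0$ with $E[1\wedge\|\xi-\xi'\|_\infty]\le\eta$. By the Markov property and convexity,
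\[
d_n\le E\,\TV\big(P^{\xi}_{n,T_n-t_0},P^{\xi'}_{n,T_n-t_0}\big).
\]
Apply Lemma \ref{le:coupling} as in (ii) to each value of $(\xi,\xi')$. Now $n^{Ce^{-\rho(T_n-t_0)}}\to1$, and the constants in $\Gamma$ do not depend on the initial segments. Fatou's lemma gives
\[
\limsup_{n\to\infty}d_n\le E\big[1\wedge C\eps^{-1}\|\xi-\xi'\|_\infty\big]\le C\eps^{-1}\eta .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHMP} Arriojas, M., Hu, Y., Mohammed, S.-E. and Pap, G. (2007). A delayed Black and Scholes formula. \emph{Stoch. Anal. Appl.} 25, 471--492.
\bibitem{CHLRS} Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. and Szymanski, G. (2022). Statistical inference for rough volatility: minimax theory. arXiv:2210.01214.
\bibitem{FP} Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 343--360.
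\bibitem{GH} Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.} 35, 1947--1974.
\bibitem{HMS} Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 223--259.
\bibitem{Ho} Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \emph{Stochastic Process. Appl.} 97, 147--170.
\bibitem{Hor} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\bibitem{KK} K\"uchler, U. and Kutoyants, Yu. A. (2000). Delay estimation for some stationary diffusion-type processes. \emph{Scand. J. Statist.} 27, 405--414.
\bibitem{KSo} K\"uchler, U. and S\o rensen, M. (2013). Statistical inference for discrete-time samples from affine stochastic delay differential equations. \emph{Bernoulli} 19, 409--425.
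\bibitem{KS} Kulik, A. and Scheutzow, M. (2020). Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. \emph{Ann. Probab.} 48, 3041--3076. Section numbers refer to arXiv:1808.06050.
\bibitem{MG} Mackey, M. C. and Glass, L. (1977). Oscillation and chaos in physiological control systems. \emph{Science} 197, 287--289.
\bibitem{NS} Nemoto, H. and Shimizu, Y. (2023). Statistical inference for discretely sampled stochastic functional differential equations with small noise. arXiv:2303.10807.
\bibitem{Re} Rei\ss, M. (2005). Adaptive estimation for affine stochastic delay differential equations. \emph{Bernoulli} 11, 67--102.
\bibitem{Sch} Scheutzow, M. (2005). Exponential growth rates for stochastic delay differential equations. \emph{Stoch. Dyn.} 5, 163--174.
\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
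\bibitem{Ve} Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli} 21, 2393--2418.
\end{thebibliography}

\end{document}
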